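# Exact Asymptotics of Stable Nonlinear Precoders with Applications to Transmit Antenna Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least Square Error (LSE) precoding minimizes distortion plus a penalty over a given support. This paper determines the least large-system LSE cost of *stable* precoders. Their output has zero mean and is, up to an arbitrarily small mean square error, a Lipschitz function of the data and of a Gaussian dither. Their dependence on the channel is unrestricted. We assume Gaussian data, a unitarily invariant channel of bounded norm, and a user-to-antenna ratio $\alpha<1$. The support and the non-negative separable penalty need only be invariant under some nontrivial rotation of finite order. The least cost is the value of a single-antenna stochastic control problem involving the R-transform of the channel, and an explicit precoder approaches it with quadratic complexity per data vector. No replica assumption is used. Two applications follow. For signals on any smooth simple closed curve with such a symmetry, and channels with finite zero-forcing power, the threshold for vanishing distortion at some positive signal level is two active antennas per user. For BPSK with antenna selection in Rayleigh fading, the least stable distortion is $(1+o(1))\,\alpha/(4\ln(1/\alpha))$ as $\alpha\downarrow0$.

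## I. Introduction

A transmitter with $n$ antennas serves $k$ users over the channel $\boldsymbol y=\mathbf H\boldsymbol x+\boldsymbol z$, where $\boldsymbol z$ is noise and each entry of $\boldsymbol x$ must lie in a set $\mathbb X\subseteq\mathbb C$. Given data $\boldsymbol s$, a power factor $\rho$ and a penalty $u$, the LSE precoder of Bereyhi, Sedaghat and Müller [1], [2] transmits a minimizer over $\mathbb X^n$ of

$$\mathcal E(\boldsymbol v)=\|\mathbf H\boldsymbol v-\sqrt\rho\,\boldsymbol s\|^2+\sum_{j=1}^n u(v_j).\tag{1}$$

This covers regularized zero forcing, constant envelope precoding [3], PSK signals and Transmit Antenna Selection (TAS). The last three are non-convex problems. The analysis in [1] predicts their minima under Replica Symmetry (RS) and Replica Symmetry Breaking (RSB), and compares zero-norm TAS with its tractable $\ell_1$ relaxation. It leaves open how much of the predicted performance a tractable precoder can deliver.

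For convex problems, RS formulas have been proved in several settings [4], [5]. Beyond convexity, the closest work concerns spin glasses. Subag [6], Montanari [7], and El Alaoui, Montanari and Sellke [8] introduced incremental algorithms, whose performance is described by stochastic control. Huang and Sellke [9] proved matching bounds for algorithms that are Lipschitz in the disorder, and with Sun they have announced analogous results for perceptrons. Montanari and Zhou [10] analyze such algorithms for empirical risk minimization. All these non-convex results concern Gaussian disorder. In precoding, the channel may have a general spectrum, and the transmitter may preprocess it at length before the data arrive.

### Contributions

We find the exact performance limit of stable precoders over unitarily invariant channels, under the assumptions of Section II. The converse permits arbitrary channel preprocessing. It combines a martingale expansion in the data with a freeness statement that holds for all antenna weightings simultaneously. The matching precoder also works on deterministic incoherent channels when the symmetry has order at least three. We then use the formula for closed curves and for BPSK.

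The precoder combines the incremental idea of [6]–[8] with the trace-free filters of orthogonal message passing [11]. Related uses of freeness and incoherence appear in [12]–[14], and the factorization (14) goes back to Haagerup [15].

The converse is not a lower bound for all polynomial-time algorithms. Nor does the formula give the unrestricted minimum of (1) in general: we prove that the two differ for BPSK at small loads.

### Notation

We identify $\mathbb C$ with $\mathbb R^2$, so complex matrices are also real matrices of twice the size. For a real matrix $\mathbf W$, the $2\times2$ blocks are $\mathbf W_{ij}$ and the operator norm is $\|\mathbf W\|$. We set

$$\tau(\mathbf W)=\tfrac1{2n}\operatorname{Tr}\mathbf W,\qquad\langle\mathbf V,\mathbf W\rangle=\tfrac1{2n}\operatorname{Tr}\mathbf V^{\mathsf T}\mathbf W,\qquad\|\mathbf W\|_2^2=\langle\mathbf W,\mathbf W\rangle .$$

The sum of the fourth powers of the real entries of $\mathbf W$, divided by $n$, is $\nu(\mathbf W)$. A matrix is *bounded* if its operator norm is bounded in $n$. Standard Gaussian means $\mathcal{CN}(\boldsymbol 0,\mathbf I)$. Expectation is $\mathsf E$, and $C$ denotes constants independent of $n$.

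## II. Problem Formulation

We study (1) under the following assumptions.

(a) $\mathbf J=\mathbf H^{\mathsf H}\mathbf H=\mathbf U\mathbf D\mathbf U^{\mathsf H}$, where $\mathbf U$ is Haar unitary and independent of the diagonal matrix $\mathbf D$. Moreover $\|\mathbf H\|\le C_0$, and the eigenvalue distribution converges almost surely to a deterministic law $\mathrm p_{\mathbf D}\ne\delta_0$. Throughout, $\lambda\sim\mathrm p_{\mathbf D}$.

(b) $\boldsymbol s$ is standard Gaussian and independent of $\mathbf H$, and $\rho>0$.

(c) $\mathbb X\neq\emptyset$ and $u:\mathbb X\to[0,\infty)$ are Borel. Both are invariant under rotation by $2\pi/\mathsf M$ for some integer $\mathsf M\ge2$.

(d) $k/n\to\alpha\in(0,1)$.

All supports and penalties in the examples of [1] satisfy (c). The *Rayleigh* channel has independent $\mathcal{CN}(0,1/n)$ entries. It satisfies (a) after conditioning on $\|\mathbf H\|\le3$, which fails with exponentially small probability.

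**Definition 1 (Stable Precoder).** A precoder is a sequence of maps $\boldsymbol x=\boldsymbol x(\mathbf H,\boldsymbol s,\boldsymbol w)\in\mathbb X^n$, where $\boldsymbol w$ is an independent standard Gaussian dither of any finite length. It is *stable* if $\mathsf E[\boldsymbol x\mid\mathbf H]=\boldsymbol0$ and, for each $\epsilon>0$, there are $L<\infty$ and maps $\boldsymbol x'(\mathbf H,\boldsymbol s,\boldsymbol w)\in\mathbb C^n$ that are $L$-Lipschitz in $(\boldsymbol s,\boldsymbol w)$ and satisfy

$$\limsup_{n\uparrow\infty}\tfrac1n\mathsf E\|\boldsymbol x-\boldsymbol x'\|^2\le\epsilon .\tag{2}$$

Strongly convex LSE precoders are stable. So is any fixed number of gradient or message passing iterations, started from the data and dither, with bounded matrices and odd Lipschitz nonlinearities. The zero-mean condition prevents the precoder from simply storing an exhaustive-search solution of $\mathbf H\boldsymbol v\approx\boldsymbol0$.

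**Definition 2 (Asymptotic Distortion).** The asymptotic distortion of a precoder is $\mathsf D=\limsup\frac1k\mathsf E\|\mathbf H\boldsymbol x-\sqrt\rho\,\boldsymbol s\|^2$. Its *active fraction* is $\limsup\frac1n\mathsf E\|\boldsymbol x\|_0$.

**Definition 3 (Flat Channel).** A bounded deterministic channel sequence with limiting eigenvalue law $\mathrm p_{\mathbf D}\ne\delta_0$ is *flat* if $\nu(\mathbf J^p-\mathsf E[\lambda^p]\,\mathbf I)\to0$ for every integer $p\ge1$.

An example consists of the rows of the unitary DFT matrix indexed by a set whose nontrivial Fourier sums are uniformly $o(n)$, such as the quadratic residues modulo a prime.

## III. Main Results

The channel enters the result through one function.

**Definition 4 (Local Cost).** The map $\mu\mapsto\chi=\mathsf E(\lambda+\mu)^{-1}$ is a bijection of $(0,\infty)$, since $\mathrm p_{\mathbf D}$ has mass at least $1-\alpha$ at zero. The R-transform is $\mathrm R(-\chi)=1/\chi-\mu$. For $a,b,r\ge0$, let

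$$\mathcal L(a,b,r)=\sup_{\chi>0}\Big\{(b-r\chi)\,\mathrm R(-\chi)+\alpha r-\frac{a^2}{\chi}\Big\}.\tag{3}$$

For the Rayleigh channel, $\mathrm R(-\chi)=\alpha/(1+\chi)$ and

$$\mathcal L(a,b,r)=\big(\sqrt{\alpha(b+r)}-a\big)_+^2 .\tag{4}$$

**Definition 5 (Decoupled Control).** Let $B$ be a complex Brownian motion with $\mathsf E|B_t|^2=t$ on any filtered probability space. A *control* consists of a finite horizon $T$, a deterministic rate $r_t\ge0$, and a progressive square-integrable process $\Sigma_t$ of real symmetric positive semidefinite $2\times2$ matrices, such that

$$\int_0^Tr_t\,\mathrm dt=\rho,\qquad m_T:=\int_0^T\Sigma_t\,\mathrm dB_t\in\mathbb X\quad\text{almost surely}.$$

Its distortion cost is

$$\mathcal D=\int_0^T\mathcal L(a_t,b_t,r_t)\,\mathrm dt,\qquad a_t=\tfrac12\mathsf E\operatorname{Tr}\Sigma_t,\quad b_t=\tfrac12\mathsf E\operatorname{Tr}\Sigma_t^2 .$$

By martingale representation, every centered square-integrable law on $\mathbb X$ is the law of some $m_T$.

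**Proposition 1 (Limit of Stable Precoding).** Under (a)–(d), the infimum of $\liminf\frac1n\mathsf E\,\mathcal E(\boldsymbol x)$ over stable precoders equals

$$\mathcal E^\star=\inf_{\text{controls}}\big\{\mathcal D+\mathsf E\,u(m_T)\big\}.\tag{5}$$

More precisely:

1. Every stable precoder satisfies $\liminf\frac1n\mathsf E\,\mathcal E(\boldsymbol x)\ge\mathcal E^\star$.
2. For every control with $\mathsf Eu(m_T)<\infty$ and every $\epsilon>0$, there is a stable precoder with
$$\alpha\mathsf D\le\mathcal D+\epsilon,\qquad\limsup\tfrac1n\mathsf E\sum\nolimits_ju(x_j)\le\mathsf Eu(m_T)+\epsilon .$$
It uses entrywise operations and multiplications by $\mathbf H^{\mathsf H}$ and by matrices $(\mathbf J+\mu\mathbf I)^{-1}$. The number of these does not depend on $n$.
3. If $\mathsf M\ge3$, part 2 also holds with (a) replaced by any flat channel.

**Proof.** See Appendices A–E. ∎

### A. The Precoder and Its Marginal Decoupling

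Fix $a>0$, $b\ge a^2$ and $r\ge0$, and put $f(\lambda)=[\chi(\lambda+\mu)]^{-1}$. As a function of $\mu$, the expression maximized in (3) and its derivative are

$$h(\mu)=\frac{b-a^2}{\chi}-\mu b+r\Big(\alpha-\mathsf E\frac{\lambda}{\lambda+\mu}\Big),\qquad h'(\mu)=(b-a^2)\mathsf Ef^2-b+r\,\mathsf E\frac{\lambda}{(\lambda+\mu)^2}.$$

The function $h$ is concave, because $1/\chi=\min\{\mathsf E(\lambda+\mu)\varphi^2:\mathsf E\varphi=1\}$. Also $h'(\infty)=-a^2$. For any $\mu$ with $h'(\mu)<0$, define

$$c^2=\frac{-h'(\mu)}{\mathsf E(\lambda+\mu)^{-2}},\qquad\kappa=\Big(\frac b{a^2}-1\Big)\mathsf E(f-1)^2 .$$

The formula for $h'$ gives

$$\mathsf E\frac{r\lambda+c^2}{(\lambda+\mu)^2}=a^2(1-\kappa),\tag{6}$$

so $\kappa<1$. As $\mu$ decreases to $\mu^\star=\inf\{\mu>0:h'(\mu)<0\}$,

$$h(\mu)\to\mathcal L(a,b,r),\qquad c^2\chi\to0.\tag{7}$$

Indeed, either $h'(\mu^\star)=0$, or $\mu^\star=0$ and $c^2\chi\le b\mu/(1-\alpha)$.

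Given a block-diagonal $\boldsymbol\Sigma$ and an integer $N\geq 1$, set

$$\boldsymbol\Delta=\boldsymbol\Sigma/a-\mathbf I,\qquad\mathbf F=f(\mathbf J)-\mathbf I,\qquad\mathbf K=\mathbf F\boldsymbol\Delta,$$

$$\mathbf Z=(\mathbf J+\mu\mathbf I)^{-1}\big[\sqrt r\,\mathbf H^{\mathsf H},\ c\,\mathbf I\big],\qquad\mathbf G=\frac1{a\sqrt{1-\kappa^N}}\sum_{\ell=0}^{N-1}\mathbf K^\ell\mathbf Z .\tag{8}$$

Appendix A replaces a control by a discrete one with $T$ steps. This consists of rates $r_t$, matrix functions $S_t(g_0,\dots,g_{t-1})$ and an output map $q(g_0,\dots,g_T)\in\mathbb X$, whose arguments are independent standard Gaussians. The precoder is as follows, with all auxiliary randomness taken from the dither.

1. Draw a standard Gaussian $\boldsymbol g_0\in\mathbb C^n$ and independent uniform $\mathsf M$th roots of unity $\omega_1,\dots,\omega_n$. Using independent standard Gaussians $\tilde{\boldsymbol s}_t$, put
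$$\boldsymbol s_t=\tilde{\boldsymbol s}_t+\sqrt{r_t/\rho}\,\Big(\boldsymbol s-\sum\nolimits_{t'}\sqrt{r_{t'}/\rho}\;\tilde{\boldsymbol s}_{t'}\Big).$$
These vectors are independent standard Gaussians, and $\sum_t\sqrt{r_t}\,\boldsymbol s_t=\sqrt\rho\,\boldsymbol s$.
2. For $t=1,\dots,T$, let $\boldsymbol\Sigma_t$ have the blocks $\omega_jS_t(\omega_j^{-1}g_{0,j},\dots,\omega_j^{-1}g_{t-1,j})\,\omega_j^{-1}$. Form $\mathbf G_t$ by (8) with the parameters $(a_t,b_t,r_t)$ of that step. Set $\boldsymbol g_t=\mathbf G_t(\boldsymbol s_t,\boldsymbol w_t)$, where $\boldsymbol w_t\in\mathbb C^n$ is fresh dither.
3. Transmit $x_j=\omega_j\,q(\omega_j^{-1}g_{0,j},\dots,\omega_j^{-1}g_{T,j})$.

**Marginal Decoupling Property.** For a uniformly chosen antenna $j$, the vector $\omega_j^{-1}(g_{0,j},\dots,g_{T,j})$ converges in law to a standard Gaussian vector. A typical antenna thus follows the scalar control. This is proved in Appendix D.

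### B. Relation to the RS Ansatz

For a centered square-integrable $\mathrm x\in\mathbb X$ and a jointly distributed standard Gaussian $g$, let $a=\mathsf E\operatorname{Re}\{\mathrm x^*g\}$. Define

$$\mathcal E^{\mathsf{rs}}=\inf_{(\mathrm x,g):\,a\ge0}\big\{\mathcal L(a,\mathsf E|\mathrm x|^2,\rho)+\mathsf Eu(\mathrm x)\big\}.$$

The stationarity conditions in $\mathrm x$ and $\chi$ are the RS equations of [1].

**Corollary 1 (RS Ansatz).** Under (a)–(d), $\mathcal E^\star\ge\mathcal E^{\mathsf{rs}}$. Equality holds if the RS infimum is attained by $\mathrm x=\phi(g)$, where $\phi$ is a Lipschitz gradient of a convex function, the corresponding supremum in (3) is attained at some $\chi\in(0,\infty)$, and

$$\chi^2\,\mathrm R'(-\chi)\cdot\tfrac12\mathsf E\operatorname{Tr}\big[(\nabla\phi(g))^2\big]\le a^2 .\tag{9}$$

**Proof.** Using one $\chi$ at all times gives $\mathcal D\ge\mathcal L(a,\mathsf E|m_T|^2,\rho)$ with $a^2=\int a_t^2\,\mathrm dt$. If $a>0$, the Gaussian $g=a^{-1}\int a_t\,\mathrm dB_t$ satisfies $\mathsf E\operatorname{Re}\{m_T^*g\}=a$. If $a=0$, take $g$ independent of $m_T$. This proves the inequality.

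For equality, take $\Sigma_t=\mathsf E[\nabla\phi(B_1)\mid B_t]$ on $[0,1]$. Then $m_1=\phi(B_1)$, $a_t=a$ and $b_t\le b_1$. Define $r_t$ by the equation $h'(\mu)=0$ for $(a,b_t,r_t)$, at the $\mu$ corresponding to $\chi$. Since $\chi^2\mathrm R'(-\chi)=1-1/\mathsf Ef^2$, condition (9) gives $r_t\ge0$. The equation is affine in $(b_t,r_t)$, so $\int r_t\,\mathrm dt=\rho$. By concavity, the same $\chi$ is optimal at all times. ∎

Condition (9) is of de Almeida–Thouless type. In general, (5) lets the parameter $\chi$ of the RS ansatz vary with time.

## IV. Applications to Transmit Antenna Selection

### A. TAS by Zero-Norm and $\ell_1$-Norm Penalties

Let $\mathbb X$ be the plane or a closed disk centered at zero, and let $\gamma_0,\gamma_1,\gamma_2>0$. For $u(v)=\gamma_2|v|^2+\gamma_1|v|$, the minimizer of (1) is odd and Lipschitz in $\boldsymbol s$. Hence $\mathcal E^\star$ is the true asymptotic LSE cost.

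For $u(v)=\gamma_2|v|^2+\gamma_0\mathbf 1\{v\ne0\}$, Proposition 1 gives the exact optimum of the weighted sum of distortion, power and active fraction over stable precoders. It approaches this optimum without relaxing the zero-norm.

### B. TAS with Signals on a Closed Curve

Let $\mathbb X=\Gamma\cup\{0\}$, where $\Gamma$ is a smooth simple closed curve with the symmetry in (c), enclosing area $A$. A circle gives constant envelope signals. Counting real unknowns suggests that two active antennas per user are needed. Such a transition was observed numerically for unit-modulus interference nulling in [16].

Suppose that $\mathrm p_{\mathbf D}(\{0\})=1-\alpha$ and that the zero-forcing power $\mathsf P_{\mathsf{zf}}=\mathsf E[\lambda^{-1};\lambda>0]$ is finite. For the Rayleigh channel, $\mathsf P_{\mathsf{zf}}=\alpha/(1-\alpha)$.

**Corollary 2 (Closed Curves).** Let the channel satisfy (a), or let it be flat and $\mathsf M\ge3$. Let $\eta\in(0,1]$.

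1. If $\eta>2\alpha$ and
$$\rho<\frac A\pi\cdot\frac{\eta(\eta-2\alpha)}{2(1-\alpha)\,\mathsf P_{\mathsf{zf}}},\tag{10}$$
the precoder of Section III-A achieves arbitrarily small $\mathsf D$ with active fraction at most $\eta$.
2. If $\eta<2\alpha$, then for each $\rho>0$, $\mathsf D$ is bounded away from zero over all precoders with active fraction at most $\eta$, stable or not.

**Proof.** Here $h(0+)=0$ and $h'(0+)=(b-a^2)/(1-\alpha)-b+r\mathsf P_{\mathsf{zf}}$. Therefore

$$\mathcal L(a,b,r)=0\quad\text{whenever}\quad(1-\alpha)\,\mathsf P_{\mathsf{zf}}\,r\le a^2-\alpha b .$$

By the Gage–Hamilton–Grayson theorem [17], curve shortening flow keeps $\Gamma$ smooth and embedded and shrinks it to a point at time $A/2\pi$. By symmetry, that point is the origin. Reversing the flow at half speed gives curves $\gamma(t,\cdot)$, $0<t\le A/\pi$, which end at $\Gamma$ and satisfy $\partial_t\gamma+\frac12\partial_\varsigma^2\gamma=0$. Here $\varsigma$ is arc length.

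As in the stochastic representation of curvature flows [18], let $\theta_t$ be the diffusion with generator $\frac12\partial_\varsigma^2$. By Itô's formula, $\gamma(t,\theta_t)$ is a martingale whose $\Sigma_t$ is $\sqrt2$ times the projection onto the tangent. Start it at a small time $t_0$ from a symmetric law. This law can be reached from zero, with $r=0$, at cost at most $C_0^2\max|\gamma(t_0,\cdot)|^2$, which tends to zero with $t_0$.

Run this martingale with probability $\eta'<\eta$, and stay at zero otherwise. After $t_0$ we have $a_t^2=\eta'^2/2$ and $b_t=\eta'$. For $t_0$ small and $\eta'$ near $\eta$, (10) allows all of $\rho$ to be allocated at zero cost. Proposition 1 with $u(v)=\mathbf 1\{v\ne0\}$ proves part 1.

For part 2, take $\eta<\eta'<2\alpha$. The vectors in $\mathbb X^n$ with at most $\eta'n$ nonzero entries have a $\delta\sqrt n$-net of size $2^n(C/\delta)^{\eta'n}$. By the bounded density of $\boldsymbol s$, the probability that one of them has residual norm at most $\delta\sqrt n$ is at most $2^n(C/\delta)^{\eta'n}(C\delta)^{2k}$. This tends to zero for a small fixed $\delta$. By Markov's inequality, $\|\boldsymbol x\|_0\le\eta'n$ with probability at least $1-\eta/\eta'-o(1)$. ∎

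### C. TAS with BPSK Signals

For BPSK, the RS distortion vanishes at all small loads, and [1] corrects it by one step of RSB. Stable precoders obey a different law.

**Corollary 3 (BPSK).** Consider the Rayleigh channel, and fix $\rho>0$ and $\eta\in(0,1]$. The following hold as $\alpha\downarrow0$, after $n\uparrow\infty$.

1. For $\mathbb X=\{0,\pm1\}$, the infimum of $\mathsf D$ over stable precoders with active fraction at most $\eta$ is
$$(1+o(1))\,\frac{\alpha}{4\ln(1/\alpha)} .$$
2. For $\mathbb X=\{\pm1\}$, the infimum of $\mathsf D$ over stable precoders is $(1+o(1))\,\alpha/\ln(1/\alpha)$.
3. For $\mathbb X=\{\pm1\}$ and $u=0$, the exact LSE precoder has $\mathsf D=O(\alpha^2)$.

**Proof.** See Appendix F. ∎

Allowing antennas to switch off therefore gains a factor of four at small loads, for any fixed $\eta$. Parts 2 and 3 show that the ratio between stable and exhaustive precoding is unbounded. A similar logarithmic scale appears in the overlap-gap bound for the symmetric binary perceptron [19].

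## Appendix: Large-System Analysis

### A. Continuity and Discretization

We have $0\le\mathrm R(-\chi)\le C_0^2$ and $\chi\mathrm R(-\chi)=\mathsf E[\lambda/(\lambda+\mu)]\le\alpha$. Hence $0\le\mathcal L\le C_0^2b+\alpha r$, and $\mathcal L$ is Lipschitz in $(b,r)$. In $a^2$ it is convex, non-increasing and lower semicontinuous, and therefore continuous.

As a function of $p=(a,\sqrt b,\sqrt r)$, $\mathcal L$ is homogeneous of degree two. Uniform continuity on compact sets then gives, for each $\delta>0$,

$$|\mathcal L(p)-\mathcal L(p')|\le\delta|p|^2+C_\delta|p-p'|^2 .\tag{11}$$

Fix a control and $\epsilon>0$. Approximate $\Sigma$ in $L^2$ by a bounded positive semidefinite step process, and $r$ in $L^1$ by its averages over the steps. Let $g_t$ be the normalized Brownian increments. Absorb the step lengths into the matrices $S_t$ and the rates $r_t$, so that $\sum_tr_t=\rho$. Quantize the pair $(m_T,u(m_T))$ to obtain a finitely valued $\hat m\in\mathbb X$ with $\mathsf E|\hat m-m_T|^2$ and $\mathsf E|u(\hat m)-u(m_T)|$ small.

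Each $g_t$ is independent of what precedes it. One extra Gaussian $g_0$ can therefore supply all other randomness: without changing the joint law, $S_t=S_t(g_0,\dots,g_{t-1})$ and $\hat m=q(g_0,\dots,g_T)$, where $T$ now counts steps.

Finally, mollify $S_t$, add a small multiple of the identity, and change $q$ on a set of small measure so that it is almost everywhere continuous. Then $S_t$, its inverse and its first two derivatives are bounded. Define $a_t,b_t$ from $S_t$ as in Definition 5. By (11) and homogeneity, we can arrange

$$\sum_t\mathcal L(a_t,b_t,r_t)\le\mathcal D+\epsilon,\qquad\mathsf E\Big|q-\sum_tS_tg_t\Big|^2\le\epsilon,\qquad\mathsf Eu(q)\le\mathsf Eu(m_T)+\epsilon .\tag{12}$$

### B. Asymptotic Freeness

We use two standard inequalities.

- If $Y$ is a function of independent variables and $Y^{(j)}$ results from resampling the $j$th one, then $\mathsf E|Y-\mathsf EY|^4\le C\,\mathsf E\big(\sum_j|Y-Y^{(j)}|^2\big)^2$ [20].
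- If $\Psi(\mathbf U)$ is $L$-Lipschitz in the Frobenius norm, then $\Pr\{|\Psi-\mathsf E\Psi|>\delta\}\le2e^{-n\delta^2/(CL^2)}$ [21].

Applied to the entries of $\mathbf J^p$, the second shows that a channel satisfying (a) is almost surely flat. For a flat channel, polynomial approximation gives $\nu(\varphi(\mathbf J))\to0$ whenever $\varphi$ is continuous and $\mathsf E\varphi(\lambda)=0$.

**Lemma 1.** Let $\mathbf A_0,\dots,\mathbf A_p$ be bounded deterministic matrices with $\nu(\mathbf A_i)\to0$. Let $\boldsymbol\Delta_1,\dots,\boldsymbol\Delta_p$ be bounded block-diagonal random matrices with mean zero, whose tuples of $j$th blocks are independent over $j$. Then $\mathbf W=\mathbf A_0\boldsymbol\Delta_1\mathbf A_1\cdots\boldsymbol\Delta_p\mathbf A_p$ satisfies $\mathsf E\nu(\mathbf W)\to0$.

**Proof.** We use induction on $p$, the case $p=0$ being the hypothesis. Write $\mathbf W^{[i,i']}=\mathbf A_i\boldsymbol\Delta_{i+1}\cdots\mathbf A_{i'}$. Change the $j$th blocks of all $\boldsymbol\Delta_i$ to other bounded values, expand, and group the terms by their first and last changed factor. The change of the block $\mathbf W_{ll'}$ is

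$$\sum_{1\le i\le i'\le p}\mathbf W^{[0,i-1]}_{lj}\,\Xi_{ii'j}\,\mathbf W^{[i',p]}_{jl'},$$

where the $2\times2$ matrices $\Xi_{ii'j}$ are bounded and do not depend on $l,l'$.

For bounded $\mathbf X,\mathbf Y$, Cauchy–Schwarz gives

$$\sum_{l'}\Big(\sum_j\|\mathbf X_{lj}\|^2\|\mathbf Y_{jl'}\|^2\Big)^2\le C\sum_j\|\mathbf X_{lj}\|^4 .$$

The resampling inequality thus yields $\mathsf E\nu(\mathbf W-\mathsf E\mathbf W)\le C\sum_i\mathsf E\nu(\mathbf W^{[0,i-1]})\to0$.

Next, $\mathsf E\mathbf W=\mathbf A_0\mathsf E[\boldsymbol\Delta_1\mathbf W^{[1,p]}]$. In block row $j$ of the last expectation, subtract from $\mathbf W^{[1,p]}$ its version with all $j$th blocks set to zero. This changes nothing, since that version is independent of the centered $j$th block of $\boldsymbol\Delta_1$. The same expansion gives

$$\mathsf E[\boldsymbol\Delta_1\mathbf W^{[1,p]}]=\sum_{2\le i\le i'\le p}\mathsf E[\boldsymbol\Theta_{ii'}\mathbf W^{[i',p]}],$$

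where $\boldsymbol\Theta_{ii'}$ is block diagonal and its $j$th block has norm at most $C\|\mathbf W^{[1,i-1]}_{jj}\|$. By induction $\|\mathsf E\mathbf W\|_2\to0$, and hence $\nu(\mathsf E\mathbf W)\to0$. ∎

Let $\boldsymbol\Sigma$ be bounded, symmetric and block diagonal, with a limiting spectral law. A *reduced word* is a product $\mathbf W$ of the form in Lemma 1 in which each $\mathbf A_i$ is a continuous function of $\mathbf J$, each $\boldsymbol\Delta_i$ is a polynomial in $\boldsymbol\Sigma$, and every factor has limiting normalized trace zero. We call $\boldsymbol\Sigma$ *free from* $\mathbf J$ if $\tau(\mathbf W\psi(\boldsymbol\Sigma))\to0$ for all reduced words $\mathbf W$ and polynomials $\psi$. Splitting $\mathbf A=\varphi(\mathbf J)$ into a scalar and a centered part then gives

$$\tau(\mathbf A\psi(\boldsymbol\Sigma))\to\mathsf E\varphi(\lambda)\lim\tau(\psi(\boldsymbol\Sigma)),\qquad\tau(\mathbf A\boldsymbol\Delta\mathbf W\psi(\boldsymbol\Sigma))\to0,\tag{13}$$

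for every polynomial $\boldsymbol\Delta$ in $\boldsymbol\Sigma$ with $\tau(\boldsymbol\Delta)\to0$.

Suppose the channel is flat and the blocks of $\boldsymbol\Sigma$ are i.i.d., with a law invariant under conjugation by a rotation of order at least three. Then the mean of any polynomial in a block is scalar. Lemma 1 therefore applies to reduced words, and freeness holds in probability. For Haar eigenvectors, independence is not needed.

**Lemma 2.** Under (a), the following holds almost surely. Along any subsequence, every bounded symmetric block-diagonal $\boldsymbol\Sigma$ with a limiting spectral law is free from $\mathbf J$, even if $\boldsymbol\Sigma$ depends on $\mathbf H$.

**Proof.** Condition on $\mathbf D$. Fix an integer bound on $\|\boldsymbol\Sigma\|$, and let $\Psi(\mathbf U,\boldsymbol\Sigma)$ be the normalized trace of a fixed monomial in $\mathbf J$ and $\boldsymbol\Sigma$. It is $O(n^{-1/2})$-Lipschitz in $\mathbf U$, so a deviation by $\delta$ from its mean has probability at most $2e^{-\delta^2n^2/C}$. The admissible $\boldsymbol\Sigma$ have an operator-norm $\delta$-net of size $e^{O(n)}$. By Borel–Cantelli, $\sup_{\boldsymbol\Sigma}|\Psi-\mathsf E_{\mathbf U}\Psi|\to0$ almost surely.

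The function $\mathsf E_{\mathbf U}\Psi$ is Lipschitz in $\boldsymbol\Sigma$ for $\|\cdot\|_2$. It is unchanged when the blocks are permuted or individually conjugated by rotations. An i.i.d. sample of size $n$ from the empirical law of the blocks can be matched to the blocks with mean square error $o(1)$. This holds uniformly in $\boldsymbol\Sigma$, since the blocks lie in a fixed compact set. We may therefore evaluate $\mathsf E_{\mathbf U}\Psi$, up to $o(1)$, with i.i.d. blocks conjugated by independent uniform rotations. These are free from $\mathbf J$ by Lemma 1. There are countably many monomials and bounds, and polynomial approximation completes the proof. ∎

### C. A Single Step

Let $\mathbf P=[\mathbf I_k,\ \mathbf 0]$, with as many zero columns as needed. It extracts the data from the pair of data and dither.

**Lemma 3.** Let $\boldsymbol\Sigma$ be positive definite with bounded inverse and free from $\mathbf J$, with $\tau(\boldsymbol\Sigma)\to a$ and $\tau(\boldsymbol\Sigma^2)\to b$. Let $h'(\mu)<0$, and use the notation of (8).

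1. $\mathbf G\mathbf G^{\mathsf T}=\mathbf I+\mathbf W_1+\mathbf W_2\boldsymbol\Delta+\boldsymbol\Delta\mathbf W_2^{\mathsf T}$, where $\mathbf W_1,\mathbf W_2$ are linear combinations of reduced words. Moreover, $\|\mathbf K^\ell\|_2^2\to\kappa^\ell$.
2. $\lim_N\lim_n\|\mathbf H\boldsymbol\Sigma\mathbf G-\sqrt r\,\mathbf P\|_2^2=h(\mu)+c^2\chi$.
3. Every bounded $\mathbf V$ with $(\mathbf V\mathbf V^{\mathsf T})_{jj}=\boldsymbol\Sigma_{jj}^2$ for all $j$ satisfies $\liminf\|\mathbf H\mathbf V-\sqrt r\,\mathbf P\|_2^2\ge h(\mu)$.

**Proof.** *Part 1.* Consider $(\mathbf F\boldsymbol\Delta)^\ell\mathbf Z\mathbf Z^{\mathsf T}(\boldsymbol\Delta\mathbf F)^{\ell'}$ modulo reduced words. By (6), the middle factor can be replaced by $a^2(1-\kappa)$. If $\ell,\ell'\ge1$, centering first $\boldsymbol\Delta^2$ and then $\mathbf F^2$ lowers both exponents by one and produces the factor $\kappa$. What finally remains is $\mathbf I$ if $\ell=\ell'$, and a positive power of $\mathbf K$ or $\mathbf K^{\mathsf T}$ otherwise. Summing over $\ell,\ell'<N$ proves the first claim. The same reduction proves the second.

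*Part 2.* With $\mathbf Y=\sum_{\ell<N}\mathbf K^\ell\mathbf Z$,

$$\sqrt{1-\kappa^N}\;\boldsymbol\Sigma\mathbf G=(\mathbf I+\boldsymbol\Delta)\mathbf Y=\mathbf Z+f(\mathbf J)\boldsymbol\Delta\mathbf Y-\mathbf K^N\mathbf Z .$$

The last term vanishes in the double limit. The inner product of $\mathbf H\mathbf Z-\sqrt r\mathbf P$ and $\mathbf Hf(\mathbf J)\boldsymbol\Delta\mathbf Y$ is a sum of terms $\tau(\varphi(\mathbf J)\boldsymbol\Delta\mathbf K^\ell)$, which vanish by (13). Part 1 and (13) show that $\|\mathbf Hf(\mathbf J)\boldsymbol\Delta\mathbf Y\|_2^2$ has double limit $(b-a^2)\mathsf E\lambda f^2$. The required limit is therefore

$$(b-a^2)\,\mathsf E\lambda f^2+\alpha r-2r\,\mathsf E\frac\lambda{\lambda+\mu}+\mathsf E\frac{\lambda(r\lambda+c^2)}{(\lambda+\mu)^2}.$$

By (6), $(b-a^2)\mathsf Ef^2+\mathsf E[(r\lambda+c^2)(\lambda+\mu)^{-2}]-b=0$. Adding $\mu$ times this expression gives $h(\mu)+c^2\chi$.

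*Part 3.* For $\theta\in[0,1]$, define the symmetric matrix

$$\mathbf Q_\theta=\chi^{-1}\big[(\mathbf I+\theta\boldsymbol\Delta)^{-1}+(\mathbf I+\mathbf F)^{-1}-\mathbf I\big]=(\mathbf J+\mu\mathbf I)(\mathbf I-\theta\mathbf K)(\mathbf I+\theta\boldsymbol\Delta)^{-1}.\tag{14}$$

It has the approximate inverse $\mathbf Y_\theta=(\mathbf I+\theta\boldsymbol\Delta)\sum_{\ell<N}(\theta\mathbf K)^\ell(\mathbf J+\mu\mathbf I)^{-1}$. By part 1,

$$\limsup\|\mathbf Y_\theta\|_2\le C,\qquad\limsup\|\mathbf Q_\theta\mathbf Y_\theta-\mathbf I\|_2\le C\kappa^{N/2},$$

with $C$ independent of $N$ and $\theta$.

If $\boldsymbol\Pi$ is the spectral projection of $\mathbf Q_\theta$ on $[-\delta,\delta]$, then $\|\boldsymbol\Pi\|_2\le\delta\|\mathbf Y_\theta\|_2+\|\mathbf Q_\theta\mathbf Y_\theta-\mathbf I\|_2$. Letting $N\uparrow\infty$, we see that asymptotically at most a fraction $C\delta^2$ of the eigenvalues lie in $[-\delta,\delta]$.

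Now $\mathbf Q_0=\mathbf J+\mu\mathbf I$ is positive, and $\mathbf Q_\theta$ is Lipschitz in $\theta$ in operator norm. Move from $\theta=0$ to $1$ in $O(1/\delta)$ steps, each of norm at most $\delta$. By Weyl's inequality, the fraction of negative eigenvalues of $\mathbf Q_1$ is asymptotically at most $C\delta$. Since $\delta$ is arbitrary, $\mathbf Q_1$ has $o(n)$ negative eigenvalues.

Note that $\mathbf Q_1=\mathbf J+\boldsymbol\Lambda$, where $\boldsymbol\Lambda=(a/\chi)\boldsymbol\Sigma^{-1}-\mathrm R(-\chi)\mathbf I$. Put $\mathbf B=\sqrt r\,\mathbf H^{\mathsf H}\mathbf P$ and $\mathbf V_*=\mathbf Y_1\mathbf B$. Completing the square,

$$\begin{aligned}\|\mathbf H\mathbf V-\sqrt r\mathbf P\|_2^2+\langle\mathbf V,\boldsymbol\Lambda\mathbf V\rangle={}&\langle\mathbf V-\mathbf V_*,\mathbf Q_1(\mathbf V-\mathbf V_*)\rangle+\langle2\mathbf V-\mathbf V_*,\mathbf Q_1\mathbf V_*-\mathbf B\rangle\\&-\langle\mathbf V_*,\mathbf B\rangle+rk/n .\end{aligned}$$

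For fixed $N$, the first term on the right is at least $-o(1)$, because $\mathbf V-\mathbf V_*$ is bounded. The second has modulus at most $C\kappa^{N/2}+o(1)$. By (13),

$$\langle\mathbf V_*,\mathbf B\rangle=r\,\tau(\mathbf Y_1\mathbf J)\to r\chi\mathrm R(-\chi).$$

Finally, $\langle\mathbf V,\boldsymbol\Lambda\mathbf V\rangle=\tau(\boldsymbol\Lambda\boldsymbol\Sigma^2)\to a^2/\chi-b\,\mathrm R(-\chi)$. Letting $N\uparrow\infty$ proves the claim. ∎

### D. Achievability

First let the channel be flat and $\mathsf M\ge3$. Call $\Psi(\boldsymbol\omega,\boldsymbol g_0,\dots,\boldsymbol g_t)$ a *test function* if it is uniformly bounded, twice continuously differentiable in the $\boldsymbol g$'s, and satisfies everywhere

$$\max_i\sum_j\|\partial_i\partial_j\Psi\|\le C/n .$$

Here $\partial_i$ differentiates in the variables of antenna $i$. The class is closed under averaging, and it contains the following functions.

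- Empirical averages of bounded functions with two bounded continuous derivatives.
- Normalized traces of products of the $\boldsymbol\Sigma_t$ and bounded deterministic matrices. Indeed, $\partial_i\partial_j$ of such a trace is a sum of boundedly many terms of size $\frac Cn(\|\mathbf X_{ij}\|\|\mathbf Y_{ji}\|+\mathbf 1\{i=j\})$, with $\mathbf X,\mathbf Y$ bounded.
- $\nu(\mathbf W)$, for any sum $\mathbf W$ of such products. Indeed, with independent diagonal matrices $\mathbf O,\mathbf O'$ of independent uniform signs, $\nu(\mathbf W)=2\,\mathsf E_{\mathbf O,\mathbf O'}\,\tau\big((\mathbf O\mathbf W\mathbf O'\mathbf W^{\mathsf T})^2\big)$.

**Lemma 4.** The expectation of a test function changes by $o(1)$ when the iterates $\boldsymbol g_1,\dots,\boldsymbol g_t$ are replaced by independent standard Gaussian vectors.

**Proof.** We use induction on $t$. Given the earlier iterates and $\boldsymbol\omega$, the vector $\boldsymbol g_t$ is centered Gaussian with real covariance $\frac12\boldsymbol\Gamma$, where $\boldsymbol\Gamma=\mathbf G_t\mathbf G_t^{\mathsf T}$. By Gaussian interpolation, replacing it by a standard Gaussian changes $\mathsf E\Psi$ by at most

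$$\frac Cn\,\mathsf E\sum_i\max_j\|(\boldsymbol\Gamma-\mathbf I)_{ij}\|\le C\big(\mathsf E\nu(\boldsymbol\Gamma-\mathbf I)\big)^{1/4}.$$

Now $\nu(\boldsymbol\Gamma-\mathbf I)$ is a test function of the earlier iterates. By induction, its expectation may be computed with independent Gaussians, and then it tends to zero by Lemma 3(1) and Lemma 1. After the replacement, average $\Psi$ over its last argument and apply the induction hypothesis again. ∎

This proves the marginal decoupling property. Let $\boldsymbol v=\sum_t\boldsymbol\Sigma_t\boldsymbol g_t$. The vectors $\mathbf H\boldsymbol\Sigma_t\boldsymbol g_t-\sqrt{r_t}\boldsymbol s_t$ are martingale differences, so

$$\tfrac1n\mathsf E\|\mathbf H\boldsymbol v-\sqrt\rho\,\boldsymbol s\|^2=\sum_t\mathsf E\|\mathbf H\boldsymbol\Sigma_t\mathbf G_t-\sqrt{r_t}\,\mathbf P\|_2^2 .$$

Each summand is the expectation of a test function. By Lemma 4, Lemma 3(2), (7) and (12), suitable choices of $\mu$ and $N$ in each step make the limit at most $\mathcal D+2\epsilon$.

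All vectors computed in step 2 have entries with bounded fourth moments, since they are conditionally Gaussian with bounded covariance. The map $q$ is finitely valued and almost everywhere continuous. Marginal decoupling and (12) thus give

$$\lim\tfrac1n\mathsf E\|\boldsymbol x-\boldsymbol v\|^2\le\epsilon,\qquad\lim\tfrac1n\mathsf E\sum\nolimits_ju(x_j)=\mathsf Eu(q).$$

Hence $\sqrt{\alpha\mathsf D}\le\sqrt{\mathcal D+2\epsilon}+C_0\sqrt\epsilon$. As $\epsilon$ is arbitrary, both performance bounds follow.

It remains to check stability. Multiplying the data, the Gaussian dithers and the $\omega_j$ by $e^{2\pi\mathrm j/\mathsf M}$ preserves their law and multiplies $\boldsymbol x$ by the same factor. Hence $\mathsf E[\boldsymbol x\mid\mathbf H]=\boldsymbol0$.

Property (2) is preserved by sums and by bounded matrices depending only on $\mathbf H$. It is also preserved by entrywise maps that can be approximated by Lipschitz maps in asymptotic mean square. This covers the $\omega_j$, which are quantized phases of Gaussians. It covers the continuous operations in step 2, by the fourth-moment bounds, and it covers $q$, by marginal decoupling. This proves part 3 of Proposition 1.

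Under (a) with $\mathsf M\ge3$, condition on the channel and use bounded convergence. For $\mathsf M=2$, let $\boldsymbol\Omega$ be an independent diagonal matrix with i.i.d. entries uniform on $\{1,\mathrm j\}$. Replace $\mathbf H$ by $\mathbf H\boldsymbol\Omega^{-1}$, and multiply $\boldsymbol\omega$, $\boldsymbol g_0$ and the $\boldsymbol w_t$ by $\boldsymbol\Omega$. This leaves $\mathbf H\boldsymbol x$ and all $\omega_j^{-1}g_{t,j}$ unchanged. The new $\omega_j$ are uniform fourth roots of unity and, by Haar invariance, are independent of the new $\mathbf J$. Since all the above expectations depend on the channel only through $\mathbf J$, the preceding analysis applies. This proves part 2. ∎

### E. Converse

For a real matrix $\mathbf V$ with $2n$ rows, let $\boldsymbol\Sigma(\mathbf V)$ have the blocks $[(\mathbf V\mathbf V^{\mathsf T})_{jj}]^{1/2}$. Put $a(\mathbf V)=\tau(\boldsymbol\Sigma(\mathbf V))$ and $b(\mathbf V)=\|\mathbf V\|_2^2$. Both $a$ and $\sqrt b$ are 1-Lipschitz for $\|\cdot\|_2$, since $a$ is a normalized sum of nuclear norms of block rows. We claim that for each $L$, almost surely,

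$$\liminf_n\ \inf_{\|\mathbf V\|\le L}\Big\{\|\mathbf H\mathbf V-\sqrt\rho\,\mathbf P\|_2^2-\mathcal L\big(a(\mathbf V),b(\mathbf V),\rho\big)\Big\}\ge0 .\tag{15}$$

Suppose that some sequence violates this. Appending the columns of $\delta\mathbf I$ makes $\boldsymbol\Sigma(\mathbf V)\succeq\delta\mathbf I$ and, for small $\delta$, preserves the violation. Pass to a subsequence along which the spectral law of $\boldsymbol\Sigma(\mathbf V)$ converges. Lemma 2, Lemma 3(3) and (7) then give a contradiction. The infimum in (15) is bounded, so its negative part also tends to zero in mean.

Now take a stable precoder and condition on $\mathbf H$. Write $(\boldsymbol s,\boldsymbol w)=\boldsymbol\beta_1$ for a standard complex Brownian motion $\boldsymbol\beta$. Since $\boldsymbol x$ is centered, $\boldsymbol x=\int_0^1\mathbf V_t\,\mathrm d\boldsymbol\beta_t$ for an adapted real matrix $\mathbf V_t$.

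Choose an antenna $j$ uniformly at time zero. On an extension of the probability space, $x_j=\int_0^1\boldsymbol\Sigma(\mathbf V_t)_{jj}\,\mathrm dB_t$ for a complex Brownian motion $B$. With $r_t=\rho$, this is a control with $a_t=\mathsf Ea(\mathbf V_t)$ and $b_t=\mathsf Eb(\mathbf V_t)$. Thus, for almost every $\mathbf H$,

$$\int_0^1\mathcal L(a_t,b_t,\rho)\,\mathrm dt+\tfrac1n\mathsf E\sum\nolimits_ju(x_j)\ge\mathcal E^\star .\tag{16}$$

Let $\boldsymbol x'$ be an $L$-Lipschitz approximation as in (2). We may take it centered, since centering only reduces the error. Its integrand is $\mathbf V'_t=\nabla\mathcal P_{1-t}\boldsymbol x'(\boldsymbol\beta_t)$, where $\mathcal P$ is the heat semigroup. In particular, $\|\mathbf V_t'\|\le L$.

The derivative of $\mathbf V_t'$ with respect to $\boldsymbol\beta_t$ in a unit direction $\boldsymbol e$ is $\nabla\mathcal P_{1-t}(\partial_{\boldsymbol e}\boldsymbol x')$. Since $\|\partial_{\boldsymbol e}\boldsymbol x'\|\le L$, Gaussian integration by parts and Bessel's inequality bound its Frobenius norm by $L\sqrt{2/(1-t)}$. By the Gaussian Poincaré inequality, $a(\mathbf V'_t)$ and $\sqrt{b(\mathbf V'_t)}$ therefore have variance $O(1/n)$ for each $t<1$.

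Let $a_t'=\mathsf Ea(\mathbf V'_t)$ and $b_t'=\mathsf Eb(\mathbf V'_t)$. Itô's isometry, (15) and this concentration give

$$\tfrac1n\mathsf E\|\mathbf H\boldsymbol x'-\sqrt\rho\,\boldsymbol s\|^2=\int_0^1\mathsf E\|\mathbf H\mathbf V'_t-\sqrt\rho\,\mathbf P\|_2^2\,\mathrm dt\ge\int_0^1\mathcal L(a'_t,b'_t,\rho)\,\mathrm dt-o(1).\tag{17}$$

Now average over $\mathbf H$. We have $\int_0^1\mathsf E\|\mathbf V_t-\mathbf V'_t\|_2^2\,\mathrm dt\le\epsilon+o(1)$. Also, $\frac1n\mathsf E\|\boldsymbol x\|^2$ is bounded for large $n$, as is seen from any one fixed approximation. By (11), removing the primes in (17) costs an error that vanishes with $\epsilon$, independently of $L$. Together with (16), this proves part 1 of Proposition 1. ∎

### F. Proof of Corollary 3

Rescale $\{\pm1\}$ to $\{\pm\frac12\}$, which divides $\rho$ and $\mathsf D$ by four. Both supports then have spacing one. Put $\ell=\ln(1/\alpha)$ and $y_0=\alpha/\ell$.

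Every control is now a bounded real martingale $\mathrm dm=\sigma\,\mathrm dW$, with $\sigma\ge0$ and $W$ a standard real Brownian motion. By (4),

$$\frac{\mathcal D}\alpha=\int\big(\sqrt{b_t+r_t}-\hat a_t\big)_+^2\,\mathrm dt,\qquad b_t=\mathsf E\sigma_t^2,\quad\hat a_t=\frac{\mathsf E\sigma_t}{\sqrt{2\alpha}} .$$

For parts 1 and 2, Proposition 1 reduces the task to showing that the least value is $(1+o(1))\,y_0/4$, and that it is approached within the active-fraction constraint.

*Lower bound.* Fix $K,\delta>0$. If $\int b_t\,\mathrm dt<Ky_0$, then $\int\hat a_t^2\,\mathrm dt\le K/(2\ell)$, and so $\mathcal D/\alpha\ge\rho-o(1)$. Otherwise, drop $r$, change time so that $b_t=1$, and keep only the final interval of length $T=Ky_0$. Call this interval $[0,T]$.

Set $e_t=\exp(-2(T-t)/y_0)$ and $Z_t=\int_0^te\,\mathrm dW$. Since $(1-\hat a)_+^2\ge2e(1-\hat a)-e^2$,

$$\frac{\mathcal D}\alpha\ge\Big(\frac34-\exp(-2K)\Big)y_0-\frac2{\sqrt{2\alpha}}\int_0^Te_t\,\mathsf E\sigma_t\,\mathrm dt .\tag{18}$$

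Let $N_t$ be $m_t$ minus the point of $\mathbb X$ nearest to $m_0$. Then $|N_0|\le|m_T-m_0|$, so $\mathsf EN_t^2\le2T$. As $N_T$ is an integer, $N_TZ_T\le N_T^2\sqrt{Z_T^2+y_0}$. Itô's formula for the right-hand side, with Cauchy–Schwarz for the cross term, gives

$$\int_0^Te_t\,\mathsf E\sigma_t\,\mathrm dt=\mathsf EN_TZ_T\le\mathsf E\int_0^T\sigma_t^2|Z_t|\,\mathrm dt+O(y_0^{3/2}).$$

The variance of $Z_t$ is at most $y_0e_t^2/4$. Split $[0,T]$ into boundedly many intervals on which $e_t$ grows by at most the factor $\sqrt{1+\delta}$. The Brownian maximal inequality shows that $|Z_t|\le(1+\delta)\sqrt{\alpha/2}\,e_t$ for all $t$, outside an event of probability $O(\alpha^{1+\delta})$.

The quadratic variation of the bounded martingale $m$ has bounded moments of every order. By Hölder's inequality, the exceptional event therefore contributes $O(\sqrt{y_0}\,\alpha^{1+\delta/2})=o(y_0^{3/2})$. Its complement contributes at most $(1+\delta)\sqrt{\alpha/2}\;y_0/2$. Thus the subtracted term in (18) is at most $(1+\delta+o(1))\,y_0/2$. Letting $K\uparrow\infty$ and $\delta\downarrow0$ proves the lower bound.

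*Upper bound.* For $\{0,\pm1\}$, let an antenna participate with probability $\eta_0=\eta/2$ and otherwise stay at zero. For $\{\pm\frac12\}$, take $\eta_0=1$.

A participating antenna first runs a Brownian motion stopped at $\pm(\max\mathbb X-\alpha)$. If $p_t$ is the probability that an antenna is still moving, the cost is zero while $r_t\le p_t^2/(2\alpha)-p_t$. End this stage when $p_t=2\alpha$. For small $\alpha$, all of $\rho$ can be allocated within it at zero cost.

Put $Y=(\eta_0-2\alpha)\alpha$, and give each stopped participant an independent deadline $y'$, uniform on $[0,Y]$. Run a clock $y$ backward from $Y+\alpha$ to $-\delta y_0$. Until its deadline, the antenna's distance $\xi$ from its endpoint follows $\mathrm d\xi=\sqrt{2\alpha}\,w\,\xi\,\mathrm dW$, stopped if it reaches $\ell^{-2}$. Here

$$w=\begin{cases}2/Y,&Y<y\le Y+\alpha,\\(1+\delta)\,\gamma\exp(-\gamma(y-y')),&y'<y\le Y,\end{cases}\qquad\gamma=\frac2{(1+\delta)^3y_0}.$$

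Under the law tilted by $\xi/\alpha$, the process $\ln(\xi/\alpha)$ is a Brownian motion with drift $1/2$. It runs for a time at most $2\alpha\int w^2\,\mathrm dy\le2\ell/(1+\delta)+O(1)$. It thus reaches the barrier $\ell-2\ln\ell$ with probability $o(1)$, uniformly in $y'$. Consequently,

$$\hat a(y)\ge(1-o(1))\int_0^{\min(y,Y)}w\,\mathrm dy' .$$

For small $\alpha$, this gives $\hat a\ge1$ on $(Y,Y+\alpha]$ and $\hat a\ge1-\exp(-\gamma y)$ on $[0,Y]$. These motions have total variance at most $\alpha\ell^{-2}=o(y_0)$. By Minkowski's inequality, their share of $b_t$ adds only $o(\sqrt{y_0})$ to $\sqrt{\mathcal D/\alpha}$.

Each participant finishes by a Brownian motion stopped on $\mathbb X$, under a deterministic time change that makes its expected variance rate constant over a given window. Those left moving after the first stage finish during $(Y,Y+\alpha]$ and need total variance at most $\alpha/2$. An antenna with deadline $y'$ finishes during $(y'-\delta y_0,y']$ and needs expected variance at most $\alpha$. The finishing motions therefore have $b\le1$ throughout, and

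$$\frac{\mathcal D}\alpha\le\int_0^\infty\exp(-2\gamma y)\,\mathrm dy+\delta y_0+o(y_0)=\Big(\frac{(1+\delta)^3}4+\delta+o(1)\Big)y_0 .$$

Letting $\delta\downarrow0$ proves parts 1 and 2.

*Part 3.* Return to $\{\pm1\}$. Since the support is bounded, conditioning on $\|\mathbf H\|\le3$ has no asymptotic effect. Split $\mathbf H=[\mathbf H_1,\mathbf H_2]$ into halves and first precode optimally with $\mathbf H_1$. By part 2, the residual $\boldsymbol d$ has $\mathsf E\|\boldsymbol d\|^2\le\alpha k$ for small $\alpha$ and large $n$. By Gaussian concentration, $\|\boldsymbol d\|$ has bounded variance.

The quantity $\Phi=\min_{\boldsymbol v}\|\mathbf H_2\boldsymbol v-\boldsymbol d\|$ is 1-Lipschitz in $\boldsymbol d$, and its conditional law depends only on $\|\boldsymbol d\|$. Up to an $O(1)$ error in $L^2$, we may thus take $\boldsymbol d\sim\mathcal{CN}(\boldsymbol0,\rho_1\mathbf I)$ with $\rho_1\le\alpha$.

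Each sign vector has residual norm at most $\alpha\sqrt k$ with the same probability $\pi_1\ge\alpha^{3k}$. Two sign vectors with normalized overlap $\varrho$ have residuals with correlation at most $|\varrho|+2\alpha$ in modulus. For $|\varrho|\le\frac12$, comparing Gaussian densities bounds their joint probability by $\pi_1^2\exp(Ck(\varrho^2+\alpha^2))$.

For uniform pairs and small $\alpha$, we have $\mathsf E\exp(Ck\varrho^2)=O(1)$ and $\Pr\{|\varrho|>\frac12\}\le C\exp(-n/16)=o(\pi_1)$. The second moment method gives $\Pr\{\Phi\le\alpha\sqrt k\}\ge C^{-1}\exp(-Ck\alpha^2)$, with $C$ independent of $\alpha$. Since $\Phi$ is an $O(1)$-Lipschitz function of standard Gaussians, concentration yields $\mathsf E\Phi^2\le C\alpha^2k+O(1)$. ∎
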